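# THE COST OF ESTIMATION IN A STOCHASTIC SCHEDULING PROBLEM WITH ORDER CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

In a multistage adaptive test, jobs are processed in a fixed order and the reward of a job is its Fisher information. We ask how many observations the order constraint costs when the parameter is finally estimated. The jobs are finite Markov chains, each smoothly and identifiably parameterized by $\theta$ in a compact interval, and the most informative job changes at a finite, nonzero number of simple crossings. Relative to the Cramér–Rao bound for the best job, the minimax deficiency after $N$ observations is asymptotic to $\Gamma(\log N)^4$ with the constraint and to $\Gamma(\log N)^2$ without it, for the same explicit constant $\Gamma$. This holds although every strategy has regret of order at least $\sqrt N$ at some $\theta$. The optimal procedures shrink the maximum likelihood estimator toward the crossings, and their bias is necessary. If only a fraction $\beta\in(0,1)$ of it is allowed, the minimax deficiency is $N^{(1-\sqrt\beta)/2+o(1)}$ with the constraint and $N^{(1-\beta)/2+o(1)}$ without it.

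*AMS 2020 subject classifications.* Primary 62L05; secondary 62C20, 62F12.

*Key words and phrases.* Computerized adaptive tests, deficiency, Fisher information, irreversible bandits, Markov chains, second-order minimaxity, Wald's equation.

## 1. Introduction.

A machine spends $N$ steps on $J$ jobs. Each job is a Markov chain that moves only while it is processed, and its transition probabilities depend on an unknown real parameter $\theta$. The job $\phi_t$ processed at step $t$ is chosen from the past observations, subject to

$$\phi_1\le\phi_2\le\cdots\le\phi_N. \tag{1.1}$$

Fuh and Hu (2000) proposed this model for computerized adaptive tests. There a job is a stratum of items administered by the up-and-down method, and its reward $\mu_j(\theta)$ is the Fisher information per item about the examinee's ability. Writing $\mu^*=\max_j\mu_j$, they studied the regret

$$R_N(\theta)=E_\theta\sum_{t=1}^N\{\mu^*(\theta)-\mu_{\phi_t}(\theta)\} \tag{1.2}$$

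at a fixed $\theta$, where its natural order is $\log N$.

A test, however, is judged by the estimate $\tilde\theta$ that it produces. How many items are lost in that estimate, for the least favorable examinee? We measure the loss by the deficiency

$$d_N(\theta)=N\{N\mu^*(\theta)E_\theta(\tilde\theta-\theta)^2-1\}. \tag{1.3}$$

The regret suggests an answer of order $\sqrt N$, because every strategy loses that much information near a point where the best job changes.

The true cost is far smaller. Assume that the chains are finite, smooth and identifiable, and that the best job changes through finitely many simple crossings $c$ (Assumptions A1–A3 below). Let $\gamma_c$ be the absolute difference in slope of the two information curves that cross at $c$. We prove that

$$\inf\sup_\theta d_N(\theta)\sim\begin{cases}\Gamma(\log N)^4&\text{under (1.1)},\\ \Gamma(\log N)^2&\text{without (1.1)},\end{cases}\qquad \Gamma=\max_c\frac{\gamma_c^2}{64\,\mu^*(c)^3}, \tag{1.4}$$

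where the infimum is over strategies and estimators. The constant does not depend on which order is prescribed.

Here is an informal explanation. Put $I=\mu^*(c)$ and add $f(\hat\theta)/(NI)$ to the maximum likelihood estimator $\hat\theta$. The deficiency near $c$ becomes approximately $(R_N+2f'+f^2)/I$. The regret has a tall, narrow peak at $c$, of area $A$ say. A function $f$ that falls from $A/4$ to $-A/4$ across the peak cancels it and leaves $A^2/(16I)$. So the deficiency is governed by the square of the area of the peak rather than by its height. The least possible area is of order $(\log N)^2$ with the constraint and $\log N$ without it.

We also find the exact exponent of the deficiency when the bias is too restricted to cancel the whole peak. In particular, estimators whose bias is uniformly $O(1/N)$ have maximal deficiency at least $N^{1/2-o(1)}$, whatever the strategy.

Section 2 sets up the model. Section 3 gives the lower bounds, and Section 4 gives procedures that attain them. Section 5 returns to adaptive tests. The Appendix contains a risk bound for the maximum likelihood estimator under an arbitrary strategy.

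## 2. The model.

### 2.1. Strategies and procedures.

The parameter space $\Theta$ is a compact interval lying in the interior of another compact interval $\Theta'$. Job $j$ has transition probabilities $p_j(x,x';\theta)$, $\theta\in\Theta'$, on a finite state space, and it starts from a known state. Different jobs evolve independently.

Let $\mathscr F_t$ be generated by the first $t$ observed transitions and by an auxiliary random variable whose law does not involve $\theta$. A *strategy* is a sequence $\phi_1,\dots,\phi_N$ with $\phi_t$ measurable with respect to $\mathscr F_{t-1}$. It may depend on $N$, and it is *ordered* if (1.1) holds. A *procedure* is a strategy together with a real $\mathscr F_N$-measurable estimator $\tilde\theta$.

With $\pi_j$ denoting the stationary distribution, the reward of job $j$ is

$$\mu_j(\theta)=\sum_{x,x'}\pi_j(x;\theta)\,p_j(x,x';\theta)\{\partial_\theta\log p_j(x,x';\theta)\}^2.$$

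A job is *optimal* at $\theta$ if $\mu_j(\theta)=\mu^*(\theta)$.

### 2.2. Optimality criterion.

Put $n=N\mu^*(\theta)$. Up to $O(N^{-2})$, the Cramér–Rao bound for $N$ observations of the optimal job is $1/n$. A procedure with $d_N=o(N)$ is as accurate as this bound would be with about $N-d_N$ observations, so (1.3) is a deficiency in the sense of Hodges and Lehmann (1970). We shall use it in the form

$$\mu^*(\theta)d_N(\theta)=n^2E_\theta(\tilde\theta-\theta)^2-n. \tag{2.1}$$

We treat two problems at once. In the *ordered problem* only ordered strategies are allowed, and we set $\kappa=2$. In the *free problem* all strategies are allowed, and we set $\kappa=1$. In either problem let

$$L=(\log N)^\kappa,\qquad D_N=\inf\sup_{\theta\in\Theta}d_N(\theta),$$

where the infimum is over the allowed procedures. For $0<\beta<1$, let $D_N(\beta)$ be the same infimum restricted to procedures with

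$$N\sqrt{\mu^*(\theta)}\,|E_\theta\tilde\theta-\theta|\le\beta\sqrt\Gamma\,L\quad\text{for all }\theta\in\Theta. \tag{2.2}$$

### 2.3. Assumptions.

A1. For each $j$, the set of transitions of positive probability is the same for all $\theta\in\Theta'$, the chain is irreducible and aperiodic, and $p_j(x,x';\cdot)$ has four continuous derivatives.

A2. For each $j$, distinct points of $\Theta'$ give distinct transition matrices, and $\mu_j>0$ on $\Theta'$.

A3. The set $\mathscr C$ of points of $\Theta$ with more than one optimal job is finite, nonempty and interior to $\Theta$. At each $c\in\mathscr C$ exactly two jobs $j<k$ are optimal, and $\gamma_c=|\mu_j'(c)-\mu_k'(c)|>0$.

We call the points of $\mathscr C$ *crossings* and write

$$I_c=\mu^*(c),\qquad A_c=\frac{\gamma_cL}{2I_c},\qquad \Gamma_c=\frac{\gamma_c^2}{64I_c^3},\qquad\text{so that}\qquad \frac{A_c^2}{16I_c}=\Gamma_cL^2. \tag{2.3}$$

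Near a single crossing we drop the subscript from $I_c$, $\gamma_c$ and $A_c$. We also use *local coordinates*: after a translation and possibly a reflection, $c=0$, job $j$ is optimal for small $\theta<0$, and the later job $k$ is optimal for small $\theta>0$.

The letter $C$ denotes positive constants that may depend on the model and on fixed auxiliary parameters. They do not depend on $N$, $\theta$, the strategy or the starting states. The same applies to $O(\cdot)$.

### 2.4. Wald's equation.

An *additive martingale* is a process whose increment is $\xi_j(x,x')$ when job $j$ moves from $x$ to $x'$, where $|\xi_j|\le C$ and $\sum_{x'}p_j(x,x';\theta)\xi_j(x,x')=0$. By Azuma's inequality, such a process satisfies

$$P_\theta\{|M_t|\ge y\}\le2e^{-y^2/(Ct)},\qquad \|M_t\|_p\le C_p\sqrt t\quad(p<\infty). \tag{2.4}$$

We use the following standard decomposition.

LEMMA 1. *Assume* A1. *Let $|f_j(x,x')|\le C$, and let $\bar f_j$ be the stationary mean of $f_j$ under $\theta$. For any strategy, the sum of $f_{\phi_s}$ over the first $t$ transitions is $\sum_{s\le t}\bar f_{\phi_s}+M_t+O(1)$, where $M$ is an additive martingale.*

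PROOF. By A1 and compactness, the chains are geometrically ergodic uniformly in $\theta$. Hence the Poisson equation

$$h_j(x)=\sum_{x'}p_j(x,x';\theta)\{f_j(x,x')-\bar f_j+h_j(x')\}$$

has a uniformly bounded solution. Take $\xi_j(x,x')=f_j(x,x')-\bar f_j+h_j(x')-h_j(x)$. The terms in $h_j$ telescope along the path of job $j$. □

Let $\ell_t$ be the log likelihood after $t$ steps. The score $S_t=\ell_t'(\theta)$ is an additive martingale. Put $V_t=\sum_{s\le t}\mu_{\phi_s}(\theta)$, and define $K_t$ in the same way from the stationary means of $\partial_\theta^3\log p_j$. Lemma 1 gives additive martingales $M^{(1)},M^{(2)},M^{(3)}$ such that

$$\begin{aligned}\langle S\rangle_t&=V_t+M^{(1)}_t+O(1),\\ \ell_t''(\theta)&=-V_t+M^{(2)}_t+O(1),\\ \ell_t'''(\theta)&=K_t+M^{(3)}_t+O(1),\end{aligned} \tag{2.5}$$

where $\langle S\rangle$ is the predictable variation. In particular,

$$E_\theta S_N^2=n-R_N(\theta)+O(1). \tag{2.6}$$

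The martingale central limit theorem [Hall and Heyde (1980), Corollary 3.1] and (2.5) give the following along any sequence of parameters, strategies and stopping times $\tau$:

$$\text{if }\delta\to0,\ \ \delta^2\tau\le C\ \text{ and }\ \delta^2V_\tau\to v>0\text{ in probability, then }\ \delta S_\tau\Rightarrow\mathscr N(0,v). \tag{2.7}$$

### 2.5. Related literature.

Following Lai and Robbins (1985), the regret of irreversible rules at a fixed parameter was studied by Hu and Wei (1989), Fuh and Hu (2000) and Chan, Fuh and Hu (2007). Hu and Lee (2003) considered a Bayesian version.

The orders of the integrated regret in Lemma 3 below have precedents. Lai (1987) obtained Bayes regret of order $(\log N)^2$ for independent arms, and our boundary (4.1) is modeled on his. Mersereau, Rusmevichientong and Tsitsiklis (2009) obtained order $\log N$ for the greedy rule when all arms depend on one scalar parameter. Jia, Li and Ravi (2024) found a similar extra logarithm caused by monotonicity in pricing. We prove the bounds that we use, because we need their constants on shrinking intervals and for Markov chains.

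The relation between second-order minimax risk, bias corrections and an eigenvalue problem is due to Levit (1980, 1985) and Bickel (1981). Sudijono, Dobriban and Tchetgen Tchetgen (2026) give a recent application to randomized experiments. In our problem the role of the potential is played by the regret, which the statistician controls and which concentrates at points. Keener (1984) studied second-order efficiency of sequential designs for a finite parameter space. We know of no earlier result on the minimax deficiency caused by crossings, with or without (1.1).

## 3. A lower bound for the deficiency.

THEOREM 1. *Assume* A1–A3. *In both the ordered and the free problem:*

(i) $\liminf_{N\to\infty}D_N/L^2\ge\Gamma$;

(ii) $\liminf_{N\to\infty}\log D_N(\beta)/\log N\ge(1-\beta^{1/\kappa})/2$ *for* $0<\beta<1$.

The proof rests on two lemmas. The first is a pointwise form of the van Trees inequality [cf. Gill and Levit (1995)].

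LEMMA 2. *Assume* A1 *and* A2. *Let a procedure have finite risk and bias $b(\theta)=E_\theta\tilde\theta-\theta$. For all $\theta\in\Theta$ and all real $v$,*

$$d_N(\theta)\ge\frac{R_N(\theta)-C-v^2}{\mu^*(\theta)}+2N\{b'(\theta)+vb(\theta)\}. \tag{3.1}$$

PROOF. For fixed $N$ the likelihood ratios and their derivatives are bounded. So $b$ is continuously differentiable and $E_\theta(\tilde\theta-\theta)S_N=1+b'(\theta)$. Expand $E_\theta\{n(\tilde\theta-\theta)-S_N-v\}^2\ge0$, and use $E_\theta S_N=0$, (2.6) and (2.1). □

LEMMA 3. *Assume* A1–A3, *and let $c\in\mathscr C$ and $0<\alpha<1/2$. For any sequence of allowed strategies,*

$$\int_{|\theta-c|\le N^{-\alpha}}R_N(\theta)\,d\theta\ge(1-o(1))(1-2\alpha)^\kappa A_c. \tag{3.2}$$

PROOF. Use local coordinates and fix $0<\varepsilon<1/2-\alpha$. All estimates are uniform in $\delta\in[N^{\varepsilon-1/2},N^{-\alpha}]$.

*The ordered problem.* We may assume that the integral in (3.2) is at most $(\log N)^3$. Then there is $\theta'\in[-2\varepsilon\delta,-\varepsilon\delta]$ with $R_N(\theta')\le(\log N)^3/(\varepsilon\delta)$.

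Let $\tau$ be the smaller of $\lfloor N/2\rfloor$ and the number of steps spent on jobs $1,\dots,j$. By (1.1), $\tau$ is a stopping time. On the event $F=\{\tau<\lfloor N/2\rfloor\}$, at least $N/2$ steps go to jobs after $j$, and each of these steps costs at least $\delta/C$ under $\theta'$. Since $N\delta^2\ge N^{2\varepsilon}$, for large $N$

$$P_{\theta'}(F)\le\frac{C(\log N)^3}{N\delta^2}\le(N\delta^2)^{-(1-\varepsilon)}. \tag{3.3}$$

Put $h=\delta-\theta'\le(1+2\varepsilon)\delta$. Taylor's formula at $\delta$ gives

$$\ell_\tau(\delta)-\ell_\tau(\theta')=hS_\tau-\tfrac12h^2\ell''_\tau(\delta)+O(h^3\tau).$$

Take expectations under $\delta$, using (2.5) and $V_\tau\le\mu^*(\delta)\tau$. The data processing inequality for the Kullback–Leibler number then yields

$$\tfrac12(1+o(1))h^2I\,E_\delta\tau+C\ge P_\delta(F)\log\{1/P_{\theta'}(F)\}-\log2. \tag{3.4}$$

If $P_\delta(F)\ge1-\varepsilon$, then (3.3) and (3.4) give

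$$E_\delta\tau\ge(1-o(1))\frac{(1-\varepsilon)^2}{(1+2\varepsilon)^2}\,\frac{2\log(N\delta^2)}{I\delta^2}. \tag{3.5}$$

Otherwise $E_\delta\tau\ge\varepsilon\lfloor N/2\rfloor$, and (3.5) again holds for large $N$.

Under $\delta$, every step on jobs $1,\dots,j$ costs at least $(1-o(1))\gamma\delta$. Multiply (3.5) by this amount and integrate, using

$$\int_{N^{\varepsilon-1/2}}^{N^{-\alpha}}\frac{\log(N\delta^2)}{\delta}\,d\delta=\tfrac14\{(1-2\alpha)^2-4\varepsilon^2\}(\log N)^2.$$

Letting $\varepsilon\downarrow0$ proves (3.2).

*The free problem.* Let $e_t(\delta)=E_\delta\min\{1,e^{\ell_t(-\delta)-\ell_t(\delta)}\}$. This is the least sum of error probabilities for testing $\delta$ against $-\delta$ after $t$ steps. Applying it to the test $\{\phi_{t+1}=k\}$ gives, as $\delta\to0$,

$$R_N(\delta)+R_N(-\delta)\ge(1-o(1))\gamma\delta\sum_{t<N}e_t(\delta). \tag{3.6}$$

We claim that along any sequence of strategies with $\delta\to0$ and $t\delta^2\to s>0$,

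$$\liminf e_t(\delta)\ge2\Phi(-\sqrt{Is}), \tag{3.7}$$

where $\Phi$ is the standard normal distribution function.

To see this, continue after step $t$ with job $k$ until the first time $\tau\ge t$ at which $V_\tau\ge t\mu^*(\delta)$, with $V$ evaluated at $\delta$. Then $\tau\le2t$ and $\delta^2V_\tau\to Is$. By (2.5) and (2.7), under $\delta$,

$$\ell_\tau(-\delta)-\ell_\tau(\delta)=-2\delta S_\tau-2\delta^2V_\tau+o_P(1)\Rightarrow\mathscr N(-2Is,4Is).$$

So the least sum of errors at time $\tau$ tends to $2\Phi(-\sqrt{Is})$. Extra observations cannot increase that sum, which proves (3.7).

Since $\int_0^\infty2\Phi(-\sqrt{Is})\,ds=1/I$, Fatou's lemma shows that the right side of (3.6) is at least $(1-o(1))\gamma/(I\delta)$ in our range of $\delta$. Integrate over that range and let $\varepsilon\downarrow0$. □

REMARK. With $\delta=N^{-1/2}$, (3.6) and (3.7) show that every strategy has $\sup_\theta R_N(\theta)\ge\sqrt N/C$ for large $N$.

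PROOF OF THEOREM 1. Work in local coordinates at a crossing with $\Gamma_c=\Gamma$. Procedures with infinite risk may be ignored.

(i) Truncating $e^{-|y|/2}/\sqrt2$ gives a Lipschitz function $\psi$ of compact support with

$$\int\psi^2=1,\qquad\psi(0)^2\ge\frac{1-\varepsilon}2,\qquad4\int\psi'^2\le1+\varepsilon.$$

Put $\omega=A/4$ and $\lambda(\theta)=\omega\psi(\omega\theta)^2$. Take $v=\lambda'/\lambda$ in (3.1) and integrate against $\lambda$. The bias term is $2N\int(\lambda b)'=0$, and $\int\lambda v^2\le(1+\varepsilon)\omega^2$.

The support of $\lambda$ shrinks to $0$. Also $\lambda=(1+o(1))\lambda(0)$ on $[-N^{-\alpha},N^{-\alpha}]$, because $\omega N^{-\alpha}\to0$. Hence Lemma 3 gives

$$\sup_\theta d_N(\theta)\ge\frac{A^2}{I}\left\{\frac{(1-\varepsilon)(1-2\alpha)^\kappa}{8}-\frac{1+\varepsilon}{16}-o(1)\right\}.$$

Let $\varepsilon,\alpha\downarrow0$ and use (2.3).

(ii) Let $0<\alpha<(1-\beta^{1/\kappa})/2$, so that $(1-2\alpha)^\kappa>\beta$. By (2.2) and (2.3),

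$$N|b(\pm N^{-\alpha})|\le(1+o(1))\frac{\beta A}{4I}.$$

Integrate (3.1) with $v=0$ over $[-N^{-\alpha},N^{-\alpha}]$. By Lemma 3,

$$2N^{-\alpha}\sup_\theta d_N(\theta)\ge\{(1-2\alpha)^\kappa-\beta-o(1)\}A/I\longrightarrow\infty.$$

Thus $D_N(\beta)\ge N^\alpha$ for large $N$. □

The tests of Fuh and Hu (2000) are designed to pass the first optimal job with probability at most $1/N$; see their (4.9). For minimax estimation this is too cautious.

COROLLARY 1. *Assume* A1–A3. *Suppose that, at every $\theta\in\Theta$, an ordered strategy goes beyond the first optimal job with probability at most $1/N$. Then, for any estimator,*

$$\liminf_{N\to\infty}\ \sup_\theta d_N(\theta)/(\log N)^4\ge4\Gamma.$$

PROOF. In the ordered part of Lemma 3, take $\theta'=0$ and replace (3.3) by $P_0(F)\le1/N$. Then (3.5) holds with $\log N$ in place of $\log(N\delta^2)$. The integral in (3.2) is therefore at least $(1-o(1))(1-2\alpha)2A_c$. Repeat the proof of Theorem 1(i) with $2A$ in place of $A$. □

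## 4. Construction of asymptotically minimax procedures.

The strategy must make the area under the regret curve as small as Lemma 3 allows. The estimator must then cancel that curve.

Fix $0<\varepsilon\le1/10$ and $0\le\alpha<1/2$, and put

$$m=\lceil(\log N)^{3/2}\rceil,\qquad w=N^{-1/2}(\log N)^{1/4}.$$

Choose $\eta>0$ so small that the intervals $[c-3\eta,c+3\eta]$, $c\in\mathscr C$, are disjoint and lie in $\Theta$, and that $\mu^*\le(1+\varepsilon)I_c$ on the interval about $c$. We shall decrease $\eta$ once more in the proof of Lemma 4.

*The strategy.* Process job 1 for $m$ steps. Let $\theta_0$ be the resulting maximum likelihood estimate, projected onto $\Theta$. If $\theta_0$ is farther than $\eta$ from $\mathscr C$, spend all remaining steps on the job that is optimal at $\theta_0$.

Otherwise begin a *local phase* at the crossing within $\eta$ of $\theta_0$. In local coordinates, let $Z_s$ be the derivative at $0$ of the log likelihood of the first $s$ observations of this phase, with $Z_0=0$.

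- In the ordered problem, set checkpoints $s_0=m$ and $s_{i+1}=\lceil(1+\varepsilon)s_i\rceil$. Process job $j$ until the first checkpoint $s$ at which

$$Z_s\ge(1+\varepsilon)\sqrt{2Is\log(N/s)}, \tag{4.1}$$

  and process job $k$ thereafter. This strategy satisfies (1.1).

- In the free problem, process job $k$ at local step $s+1$ if $Z_s>0$, and job $j$ otherwise.

*The estimator.* The leading term of the regret at $c+y$ will be bounded by a function $r_c(y)$. In the free problem, $r_c(y)=\gamma_c/(2I_c|y|)$. In the ordered problem, $r_c(y)=2\gamma_c\log(Ny^2)/(I_c|y|)$ on the side of $c$ where the later job is optimal, and $r_c(y)=0$ on the other side. For a large constant $C_0$, define

$$g_c(y)=\begin{cases}C_0Nw,&|y|\le w,\\ (1+15\varepsilon)r_c(y)+C_0(Ny^2)^{-\varepsilon/2}/|y|,&w<|y|\le N^{-\alpha}/\log N,\\ 0,&\text{otherwise},\end{cases}$$

and

$$h_c(y)=\sup_{|v|\le w}g_c(y+v),\qquad G_c(y)=\int_{-\infty}^yh_c-\frac12\int_{-\infty}^\infty h_c.$$

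Let $\chi$ be a Lipschitz function with values in $[0,1]$ that equals $1$ on $[-\eta/2,\eta/2]$ and vanishes outside $[-\eta,\eta]$. Let $\hat\theta$ maximize $\ell_N$ over $\Theta'$. Our estimator is

$$\tilde\theta=\hat\theta+B(\hat\theta),\qquad B(\theta)=-(1+\varepsilon)\sum_{c\in\mathscr C}\frac{\chi(\theta-c)G_c(\theta-c)}{2NI_c}. \tag{4.2}$$

THEOREM 2. *Assume* A1–A3, *and put $H=(1+20\varepsilon)(1-2\alpha)^\kappa\sqrt\Gamma\,L$. If $\eta$ is small enough and $C_0$ is large enough, then in both problems the procedure above satisfies, uniformly in $\theta\in\Theta$,*

$$d_N(\theta)\le H^2+CN^\alpha L+o(L^2), \tag{4.3}$$

$$N\sqrt{\mu^*(\theta)}\,|E_\theta\tilde\theta-\theta|\le H+o(L). \tag{4.4}$$

*Consequently,*

$$D_N\sim\Gamma L^2\qquad\text{and}\qquad D_N(\beta)=N^{(1-\beta^{1/\kappa})/2+o(1)}\quad\text{for }0<\beta<1. \tag{4.5}$$

The proof uses two quantities that measure how late a strategy makes mistakes. Fix $\theta$, a job $j^*$ that is optimal at $\theta$, and $\rho\in(0,1)$. Put

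$$q_t=P_\theta\{\phi_t\ne j^*\},\qquad\Delta_t=\mu^*(\theta)-\mu_{\phi_t}(\theta),\qquad\bar\Delta_t=(E_\theta\Delta_t^{1/\rho})^\rho,$$

and

$$U=\sum_{t\le N}\bar\Delta_t,\qquad W=\frac1N\sum_{t\le N}\big(\sqrt t\,q_t^\rho+t\bar\Delta_t\big). \tag{4.6}$$

Note that $R_N(\theta)\le U$. Theorem 3 in the Appendix shows that, for any strategy,

$$n^2E_\theta(\hat\theta-\theta)^2\le n+R_N(\theta)+C_1(1+W),$$

where $C_1$ depends only on $\rho$ and the model. In this section we take $\rho=(1+\varepsilon/2)/(1+\varepsilon)$.

LEMMA 4. *Assume* A1–A3. *For small $\eta$, large $C_0$ and all large $N$, the strategies above satisfy, for all $\theta\in\Theta$, the bounds $U\le CNw$ and*

$$R_N(\theta)+C_1(1+W)\le\sum_cg_c(\theta-c)+C(m+N^\alpha L). \tag{4.7}$$

PROOF. Call an event *negligible* if its probability is at most $N^{-10}$ for large $N$. Negligible events contribute $o(1)$ to $R_N$, $U$ and $W$. The first $3m$ steps contribute $O(m)$ to $R_N$ and $U$, and $o(1)$ to $W$.

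By Theorem 3(i), the event $|\theta_0-\theta|>\eta/2$ is negligible. Outside it, either the optimal job is used after step $m$, or a local phase begins at a crossing within $2\eta$ of $\theta$. It remains to study that phase, conditionally on the first $m$ steps.

Use local coordinates and put $\delta=|\theta|\le2\eta$ and $\nu=N\delta^2$. Let $Q_s$ bound the probability that local step $s$ does not use $j^*$, apart from a negligible event. Such a step costs $|\mu_j(\theta)-\mu_k(\theta)|\le C\delta$. With sums over $2m<s\le N-m$,

$$\begin{aligned}R_N(\theta)&\le Cm+|\mu_j(\theta)-\mu_k(\theta)|\sum Q_s,\\ U&\le Cm+C\delta\sum Q_s^\rho,\\ W&\le C+\frac CN\sum(\sqrt s+\delta s)Q_s^\rho.\end{aligned} \tag{4.8}$$

If $\delta\le w$, the choice $Q_s=1$ bounds all three quantities by $CNw$. From now on let $\delta>w$, so that $\nu\ge(\log N)^{1/2}\to\infty$.

Let $S$, $V$ and $M^{(i)}$ now refer to the local observations. By Taylor's formula and (2.5),

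$$Z_s=S_s+\theta\{V_s-M^{(2)}_s+O(1+s\delta)\}. \tag{4.9}$$

For a small $\zeta>0$, let $\Omega$ be the event that $|S_s|$, $|M_s^{(1)}|$ and $|M_s^{(2)}|$ are at most $\zeta s$ for all $m\le s\le N-m$. Its complement is negligible by (2.4). Only jobs $j$ and $k$ are used, and $\mu_j(0)=\mu_k(0)=I$. So if $\zeta$ and $\eta$ are small, then on $\Omega$, for $s\ge m$,

$$|Z_s-S_s-\theta Is|\le\varepsilon\delta Is/2,\qquad\langle S\rangle_s\le(1+\varepsilon/2)Is. \tag{4.10}$$

Freedman's (1975) inequality states that $P\{\pm S_s\ge y,\ \langle S\rangle_s\le v\}\le\exp\{-y^2/(2v+Cy)\}$ for $y\ge0$. On $\Omega$ only $y\le\zeta s$ matters. Hence, for small $\zeta$,

$$P_\theta\{\Omega,\ \pm S_s\ge y\}\le\exp\left\{-\frac{y^2}{2(1+\varepsilon)Is}\right\},\qquad s\ge m,\ y\ge0. \tag{4.11}$$

*Ordered problem, $\theta<0$.* On $\Omega$, (4.1) requires $S_s$ to exceed the boundary by at least $\delta Is/2$. By (4.11) this has probability at most $(s/N)^{1+\varepsilon}e^{-Is\delta^2/16}$. The checkpoints grow geometrically, so summing over them shows that we may take $Q_s=C\nu^{-1-\varepsilon}$. Then $Q_s^\rho\le C\nu^{-1-\varepsilon/2}$. Since $\sqrt N\le N\delta=\nu/\delta$, (4.8) bounds $R_N$, $U$ and $W$ by $Cm+C\nu^{-\varepsilon/2}/\delta$.

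*Ordered problem, $\theta>0$.* Put

$$s^*=(1+10\varepsilon)\frac{2\log\nu}{I\delta^2}.$$

For $s\ge s^*$ and large $N$ we have $N/s\le\nu$. The boundary in (4.1) is then at most

$$(1+\varepsilon)(1+10\varepsilon)^{-1/2}\delta Is\le(1-\varepsilon)\delta Is.$$

On $\Omega$, failure to cross it at such a checkpoint forces $S_s\le-\varepsilon\delta Is/2$, by (4.10). Consecutive checkpoints have ratio at most $1+2\varepsilon$. By (4.11) we may therefore take $Q_s=e^{-s\delta^2/C}$ for $s>(1+2\varepsilon)\max(s^*,m)$, and $Q_s=1$ for smaller $s$. Now (4.8) gives

$$U\le Cm+\frac{C\log\nu}{\delta},\qquad W\le C+\frac{C(\log\nu)^2}{\nu\delta}.$$

If also $\delta\le1/\log N$, then $|\mu_j(\theta)-\mu_k(\theta)|=(1+o(1))\gamma\delta$. As $(1+2\varepsilon)(1+10\varepsilon)\le1+14\varepsilon$, we obtain

$$R_N(\theta)\le Cm+(1+15\varepsilon)r_c(\theta). \tag{4.12}$$

*Free problem.* On $\Omega$, a mistake at step $s+1>m$ forces $|S_s|\ge\delta Is/2$. By (4.11), its probability is at most $Ce^{-s\delta^2/C}$. Thus

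$$U\le Cm+\frac C\delta,\qquad W\le C+\frac C{\nu\delta}.$$

If $\delta\to0$ and $s\delta^2\to\sigma>0$, then (4.9) and (2.7) give $\operatorname{sgn}(\theta)\,\delta Z_s\Rightarrow\mathscr N(I\sigma,I\sigma)$. So the probability of a mistake tends to $\Phi(-\sqrt{I\sigma})$. By dominated convergence, the expected number of mistakes after local step $m$ is at most $(1+o(1))/(2I\delta^2)$, uniformly for $w<\delta\le1/\log N$. Hence (4.12) holds in that range in the free problem too.

In all three cases $U\le Cm+C(\log\nu)/\delta\le CNw$ and $W\le Cm+C\nu^{-\varepsilon/2}/\delta$. These bounds and (4.12) give (4.7) for $\delta\le N^{-\alpha}/\log N$. For larger $\delta$, the same bounds give

$$R_N+W\le Cm+C(\log N)^{\kappa-1}/\delta\le C(m+N^\alpha L).\qquad\square$$

PROOF OF THEOREM 2. For large $N$, the function $g_c$ is nonincreasing as $y$ moves away from $0$ in either direction. Hence $\int h_c=\int g_c+2wg_c(0)$. Since $Nw^2=o(L)$, direct integration gives

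$$\int h_c=(1+15\varepsilon)(1-2\alpha)^\kappa A_c+o(L). \tag{4.13}$$

Put $u=\hat\theta-\theta$, and write $E$ for $E_\theta$. We bound the second moment of $B(\hat\theta)$ and then the cross term $EuB(\hat\theta)$.

By Theorem 3(i), $|u|\le\eta$ except on an event of exponentially small probability. When $|u|\le\eta$, the term of $B(\hat\theta)$ belonging to $c$ vanishes unless $|\theta-c|\le2\eta$, and in that case $\mu^*(\theta)\le(1+\varepsilon)I_c$. We also have

$$|G_c|\le\tfrac12\int h_c,\qquad\frac{A_c}{4\sqrt{I_c}}\le\sqrt\Gamma\,L,\qquad(1+\varepsilon)^{3/2}(1+15\varepsilon)<1+20\varepsilon.$$

So (4.13) gives, for large $N$,

$$N^2\mu^*(\theta)\,EB(\hat\theta)^2\le H^2. \tag{4.14}$$

Theorem 3(iii) and $U\le CNw$ give

$$|Eu|\le C(\log N)^{1/4}/N. \tag{4.15}$$

These two inequalities prove (4.4).

For the cross term, write

$$EuB(\hat\theta)=B(\theta)Eu+E\Big\{u^2\int_0^1B'(\theta+su)\,ds\Big\}.$$

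We have $|B|\le CL/N$. For large $N$, $\chi=1$ on the support of $h_c$, so almost everywhere

$$B'(y)\le-(1+\varepsilon)\sum_c\frac{h_c(y-c)}{2NI_c}+\frac{CL}N.$$

If $|u|\le w$, then $h_c(\theta-c+su)\ge g_c(\theta-c)$ for $0\le s\le1$. Since $h_c\ge0$ and $Eu^2\le C/N$,

$$2n^2EuB(\hat\theta)\le-(1+\varepsilon)\sum_c\frac{n^2E(u^2;|u|\le w)}{NI_c}\,g_c(\theta-c)+CL(\log N)^{1/4}.$$

Where $g_c(\theta-c)>0$, we have $n=(1+o(1))NI_c$. Also $R_N\le U=o(N)$ and $Nw^2\to\infty$. By Theorem 3(i) and (ii),

$$E(u^2;|u|\le w)\ge Eu^2-w^{-2}Eu^4\ge(1-o(1))/n.$$

Therefore, for large $N$,

$$2n^2EuB(\hat\theta)\le-\sum_cg_c(\theta-c)+CL(\log N)^{1/4}. \tag{4.16}$$

Insert Theorem 3(ii), (4.7), (4.14) and (4.16) into (2.1). The terms $g_c$ cancel, leaving

$$d_N(\theta)\le H^2+C\{m+N^\alpha L+L(\log N)^{1/4}\}.$$

This proves (4.3).

For the first assertion of (4.5), take $\alpha=0$, let $\varepsilon\downarrow0$ and use Theorem 1(i). For the second, take any $\alpha$ with $(1-\beta^{1/\kappa})/2<\alpha<1/2$, and choose $\varepsilon$ so that $(1+20\varepsilon)(1-2\alpha)^\kappa<\beta$. By (4.4), the procedure satisfies (2.2) for large $N$. By (4.3), $D_N(\beta)\le N^{\alpha+o(1)}$. Theorem 1(ii) gives the matching lower bound. □

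## 5. An example.

Consider the stratified test of Chang and Ying (1999), in the up-and-down form studied by Fuh and Hu (2000). There are $J\ge2$ strata with discriminations $0<a_1<\cdots<a_J$, and $l\ge2$ difficulty levels $b_1\le\cdots\le b_l$. An item of stratum $j$ at level $i$ is answered correctly with probability

$$p_{ji}(\theta)=\{1+e^{-a_j(\theta-b_i)}\}^{-1}.$$

The next level is $\min(i+1,l)$ after a correct answer and $\max(i-1,1)$ after a wrong one. The sequence of levels determines the responses. Assumptions A1 and A2 hold, with

$$\mu_j(\theta)=a_j^2\sum_{i=1}^l\pi_j(i;\theta)\,p_{ji}(\theta)\{1-p_{ji}(\theta)\}.$$

Thus (1.4) applies whenever the upper envelope of these curves satisfies A3.

We verify A3 for closely spaced levels. Suppose first that all $b_i=0$. Then

$$\mu_j(\theta)=\frac{a_j^2}{4\cosh^2z_j},\qquad z_j=\frac{a_j|\theta|}2.$$

Stratum $J$ alone is optimal at $0$, and stratum 1 alone is optimal for large $|\theta|$. The function $\log(z/\cosh z)$ is strictly concave in $\log z$, so at most two strata can tie at any $\theta\ne0$. Moreover, $|(\log\mu_j)'|=a_j\tanh z_j$ is strictly increasing in $j$. Hence each pair of curves crosses once on each half-line, and does so with distinct slopes. So A3 holds for $\Theta=[-T,T]$ with $T$ large.

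At a crossing of strata $j$ and $k$ we have $a_j=2\sqrt{I_c}\cosh z_j$ and $a_k=2\sqrt{I_c}\cosh z_k$. It follows that $\gamma_c=2I_c^{3/2}|\sinh z_k-\sinh z_j|$ and

$$\Gamma_c=\tfrac1{16}(\sinh z_k-\sinh z_j)^2. \tag{5.1}$$

For two strata with $a_2=2a_1$, the crossings satisfy $\cosh z_1=(1+\sqrt3)/2$, and (5.1) gives $\Gamma=3\sqrt3/32$.

The $\mu_j$ are smooth in $(\theta,b_1,\dots,b_l)$. So A3 persists, and $\Gamma$ varies continuously, when the levels are spread over a sufficiently short interval about $0$.

Under A3, three conclusions follow for the design of such tests.

1. Ascending, descending and all other fixed orders of the strata have the same minimax deficiency to leading order.
2. Allowing a return to earlier strata divides that deficiency by a factor asymptotic to $(\log N)^2$.
3. The scoring rule matters more than either choice. A score with bias uniformly $O(1/N)$ loses at least $N^{1/2-o(1)}$ items for some examinee, while the shrunken score (4.2) with $\alpha=0$ loses only a power of $\log N$.

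These statements are asymptotic, and we make no claim about their numerical accuracy for short tests.

## APPENDIX

**The maximum likelihood estimator under an arbitrary strategy.** Let $\hat\theta$ maximize $\ell_N$ over $\Theta'$, and put $u=\hat\theta-\theta$. Fix $\rho\in(0,1)$, and let $U$ and $W$ be as in (4.6).

THEOREM 3. *Assume* A1 *and* A2. *The following bounds hold uniformly over $\theta\in\Theta$ and over all strategies.*

(i) *For each fixed $\zeta>0$ and $p<\infty$, $P_\theta\{|u|>\zeta\}\le Ce^{-N/C}$ and $\|u\|_p\le CN^{-1/2}$.*

(ii) $n-R_N(\theta)-C\sqrt N\le n^2E_\theta u^2\le n+R_N(\theta)+C_1(1+W)$.

(iii) $|E_\theta u|\le C(N^{-1}+UN^{-3/2})$.

PROOF. We omit the subscript $\theta$, and write $S,V,K,M^{(i)}$ for the values at time $N$. Note that $N/C\le V\le n$.

*Step 1: expansion of $u$.* By A2 and compactness, the Kullback–Leibler numbers of all jobs are bounded below when $|\theta'-\theta|\ge\zeta$. For each such $\theta'$, Lemma 1 and (2.4) show that $\ell_N(\theta)-\ell_N(\theta')\ge N/C$ outside an event of probability at most $Ce^{-N/C}$. The function $\ell_N/N$ has a bounded Lipschitz constant, so a finite grid of values $\theta'$ gives the first bound in (i).

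Take $\zeta$ small. On the event $\{|u|\le\zeta,\ |M^{(2)}|\le\zeta N\}$ and for large $N$, we have $\ell_N'(\hat\theta)=0$, and $-\ell_N''\ge N/C$ between $\theta$ and $\hat\theta$. Hence $|u|\le C|S|/N$ on this event. Its complement has exponentially small probability, so the second bound in (i) follows from (2.4).

Write $O_*(\cdot)$ for a bound valid in every $L^p$, $p<\infty$. Expanding $\ell_N'(\hat\theta)=0$ about $\theta$ and using (2.5), we get

$$Vu=S+M^{(2)}u+\tfrac12Ku^2+O_*(N^{-1/2}).$$

Thus $u=S/V+O_*(N^{-1})$. Substituting this on the right and squaring gives

$$u^2=\frac{S^2}{V^2}+\frac{2M^{(2)}S^2}{V^3}+\frac{KS^3}{V^4}+O_*(N^{-2}). \tag{A.1}$$

The two middle terms are $O_*(N^{-3/2})$. So $V\le n$ and (2.6) give the lower bound in (ii).

Since $ES=0$ and $n-V=\sum_t\Delta_t$, Hölder's inequality gives

$$|E(S/V)|=|E\{S(V^{-1}-n^{-1})\}|\le CN^{-2}\sum_tE(|S|\Delta_t)\le CN^{-3/2}U.$$

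This proves (iii).

*Step 2: the quadratic term.* Put $\Lambda_t=\sum_{s\le t}\Delta_s$ and

$$y_t=(n-\Lambda_t)^{-2}-(n-\Lambda_{t-1})^{-2}.$$

Then $y_t$ is $\mathscr F_{t-1}$-measurable, $0\le y_t\le C\Delta_t/N^3$, and

$$\sum_ty_t=V^{-2}-n^{-2}\le2\Lambda_N/n^3+C\Lambda_N^2/N^4.$$

Here $E\Lambda_N=R_N$ and

$$E\Lambda_N^2\le2\sum_tE(\Delta_t\Lambda_t)\le C\sum_tt\bar\Delta_t\le CNW.$$

By (2.5), $E(S^2\mid\mathscr F_{t-1})\le S_{t-1}^2+n+C$. By Hölder's inequality and (2.4), $E(\Delta_tS_{t-1}^2)\le Ct\bar\Delta_t$. Combining these facts with (2.6),

$$\begin{aligned}E\frac{S^2}{V^2}&=\frac{ES^2}{n^2}+\sum_tE\{y_tE(S^2\mid\mathscr F_{t-1})\}\\ &\le\frac{n-R_N+C}{n^2}+(n+C)\Big(\frac{2R_N}{n^3}+\frac{CW}{N^3}\Big)+\frac{CW}{N^2}\\ &\le\frac{n+R_N+C(1+W)}{n^2}.\end{aligned} \tag{A.2}$$

*Step 3: the cubic terms.* Let $M$ be an additive martingale. Let $F$ be a bounded Lipschitz function of the vector of fractions of time spent on the $J$ jobs. We claim that

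$$|E(M_N^3F)|\le CN(1+W). \tag{A.3}$$

Both $(N/V)^3$ and $(K/N)(N/V)^4$ are functions of this kind, and $6xy^2=(x+y)^3+(x-y)^3-2x^3$. So (A.3) bounds the expectations of the two middle terms of (A.1) by $C(1+W)/N^2$. Together with (A.2), this gives the upper bound in (ii).

To prove (A.3), first run job $j^*$ alone from an arbitrary state. Let $X_r$ be its state and $Y_r=\xi_1+\cdots+\xi_r$ the martingale after $r$ steps. Put $m_i(r)=EY_r^i$. Clearly $m_2$ has bounded increments.

So does $m_3$. Indeed, let $v(x)$ be the conditional variance of an increment from state $x$, and let $P$ be the transition operator of job $j^*$. Then $m_3(r+1)-m_3(r)=3E\{Y_rv(X_r)\}+O(1)$. By geometric ergodicity,

$$E\{Y_rv(X_r)\}=\sum_{s\le r}E\big[\xi_s\{P^{r-s}v(X_s)-\pi_{j^*}v\}\big]=O(1).$$

Now let $\phi^{(t)}$ follow $\phi$ for $t$ steps and then process only $j^*$. This auxiliary strategy need not be ordered. Let $\mathscr E_t$ be the expectation of $M_N^3F$ under $\phi^{(t)}$. Then $|\mathscr E_0|\le CN$, and $\mathscr E_N$ is the quantity in (A.3).

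The strategies $\phi^{(t-1)}$ and $\phi^{(t)}$ agree on $\{\phi_t=j^*\}$. On the complement, condition on $\mathscr F_{t-1}$ and write $z=M_{t-1}$ and $r=N-t$. The value of $F$ is then determined under either strategy, and the two values differ by $O(1/N)$.

Step $t$ of $\phi^{(t)}$ does not move job $j^*$, and its increment $\xi$ is conditionally independent of the future of that job. So the conditional expectations of $M_N^3$ under $\phi^{(t-1)}$ and $\phi^{(t)}$ are, respectively,

$$z^3+3z\,m_2(r+1)+m_3(r+1)\qquad\text{and}\qquad E(z+\xi)^3+3z\,m_2(r)+m_3(r).$$

They differ by $O(1+|z|)$, and each is $O(N+N|z|+|z|^3)$. By Hölder's inequality and (2.4),

$$|\mathscr E_t-\mathscr E_{t-1}|\le CE\big[\mathbf 1_{\{\phi_t\ne j^*\}}\big(1+|M_{t-1}|+|M_{t-1}|^3/N\big)\big]\le C\sqrt t\,q_t^\rho.$$

Summing over $t$ proves (A.3). □
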